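# Polynomial Iteration Bounds for the Q Method in Semidefinite Programming After a Single Congruence

Claude

*Autonomous unpublished manuscript*

**Key words.** Semidefinite programming, interior point method, the Q method, iteration complexity, eigenvalue repulsion

**Abstract**

The Q method of Alizadeh, Haeberly and Overton applies Newton's method to the eigenvalues and common eigenvectors of the primal and dual matrices. We prove polynomial iteration bounds for it, with unit steps and a short-step rule for the barrier parameter, on every semidefinite program of order $n$ with a given central point. The variables are changed once, before the first iteration. A random congruence within distance $\sigma$ of the identity gives an expected $O(\sigma^{-1}n^2\log(n/\sigma))$ iterations per digit of accuracy. A deterministic but ill-conditioned congruence gives $O(\sqrt n)$. The Schur complement is symmetric positive definite throughout. Without the congruence, and with equal primal and dual step lengths and the usual targets, keeping it positive definite can force sublinear convergence even when $n=2$.

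## 1 Introduction

At the optimum of a semidefinite programming (SDP) problem, and along its central path, the primal and dual matrices commute. The Q method of Alizadeh, Haeberly and Overton [2], [3] builds this fact into its variables. It is Newton's method for one fixed system of equations, and its Schur complement is symmetric. Xia and Alizadeh carried it over to second order cone programming (SOCP) in [16] and to symmetric cones in [4]. The convergence theorem in [16] assumes that the smallest singular value of the Jacobian does not tend to zero, and that paper ends by asking whether the Q method has polynomial iteration complexity.

In this paper we study the question for SDP, the original setting of the method. The difficulty is that spectral coordinates are singular at multiple eigenvalues, and the central path may run through or near such points. We assume that a central point with parameter $\mu_0$ is given, ask for a feasible pair with duality gap at most $\epsilon$, and write $L=\ln(2n\mu_0/\epsilon)$. We keep the Newton system and the updates of [3], take unit steps, and supply a short-step rule for $\mu$. In exact arithmetic we prove the following.

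1. After one random congruence $X\mapsto GXG^\top$ with $\|G-I\|_2\le\sigma$, the expected number of iterations is $O(\sigma^{-1}n^2\log(n/\sigma)L)$ (Theorem 4.2). The new problem is exactly equivalent to the old one. No nondegeneracy, strict complementarity or condition number of the data is involved.
2. After one deterministic congruence, which depends on $\epsilon$ and is ill-conditioned, the number is $O(\sqrt n\,L)$, as for the traditional short-step methods (Theorem 4.3).
3. Without a congruence there is a $2\times2$ problem, with starting points arbitrarily near its central path, on which the complementarity gap after $k$ iterations is at least $1/(8k)$. This holds for all runs with equal primal and dual step lengths, targets at most the average complementarity, and positive definite Schur complements (Theorem 5.1).

We know of no earlier polynomial bound for the Q method in SDP. The closest results concern other methods: the XZ+ZX direction (Monteiro [11]), the geodesic method of Permenter [13], whose iterates also commute, and the smoothing Newton method of Dai, Diao, Liu and Zhang [7]. None of these uses the eigenvectors as Newton variables.

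Several of our tools come from elsewhere. Bounding the number of continuation steps by an integral of a condition number is due to Shub [14], and such integrals are averaged in [6]. Additive random perturbations are used to separate eigenvalues in [1] and [5]. We need relative separation under a multiplicative perturbation, uniformly over all positive definite matrices. We obtain it by the vector field technique used for many-particle Hardy inequalities in [10].

In §2 we collect the foundations, and in §3 we describe the method. The two polynomial bounds are proved in §4 and the negative results in §5. The analysis of the Newton step is in Appendix A.

### Notation

Matrices are real and, unless stated otherwise, of order $n\ge2$. We write $A\bullet B=\operatorname{tr}(A^\top B)$, and $A\odot B$ for the entrywise product. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For vectors $\boldsymbol\lambda$ and $\boldsymbol\omega$ we set $\Lambda=\operatorname{Diag}(\boldsymbol\lambda)$ and $\Omega=\operatorname{Diag}(\boldsymbol\omega)$. The Cayley transform is $\operatorname{cay}(S)=(I+\frac12S)(I-\frac12S)^{-1}$. A superscript $+$ marks a quantity after one iteration.

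## 2 Foundations

Let $C,A_1,\dots,A_m$ be symmetric, with the $A_p$ linearly independent. We consider the pair

$$
\begin{array}{lll}
\textbf{Primal:}&\min\ C\bullet X&\text{s.t. } A_p\bullet X=b_p\ \ (p=1,\dots,m),\quad X\succeq0,\\[2pt]
\textbf{Dual:}&\max\ \mathbf b^\top\mathbf y&\text{s.t. } \sum_py_pA_p+Z=C,\quad Z\succeq0.
\end{array}\tag{1}
$$

### 2.1 Duality and the central path

Any two solutions of the linear equations in (1) satisfy

$$(X-X')\bullet(Z-Z')=0.\tag{2}$$

If both problems are strictly feasible, then for each $\mu>0$ there is a unique feasible triple with $X(\mu)Z(\mu)=\mu I$. We assume that this triple is known for one value $\mu_0$. This is a customary assumption for short-step methods, since any pair (1) has a self-dual embedding of order $O(n)$ with a known central point [9].

We fix $0<\epsilon\le n\mu_0$. An *$\epsilon$-solution* is a feasible triple with $X\bullet Z\le\epsilon$.

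### 2.2 Congruences

For an invertible $G$, replace $A_p$ by $G^{-\top}A_pG^{-1}$ and $C$ by $G^{-\top}CG^{-1}$. The map

$$(X,\mathbf y,Z)\mapsto(GXG^\top,\ \mathbf y,\ G^{-\top}ZG^{-1})$$

is a bijection between the feasible triples of the two problems, and it preserves objective values. The new primal central path is $GX(\mu)G^\top$. We call the new problem the *$G$-transform* of (1).

### 2.3 Separation of eigenvalues

**Definition 1** The *separation* of a matrix $X\succ0$ with eigenvalues $\lambda_1,\dots,\lambda_n$ is

$$\operatorname{sep}(X)=\min_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}=\min_{i\ne j}\tanh\Big|\tfrac12\ln\frac{\lambda_i}{\lambda_j}\Big|.$$

**Lemma 2.1** *If $X\succ0$, $0\le s<1$ and $(1-s)X\preceq X'\preceq(1+s)X$, then $|\operatorname{sep}(X')-\operatorname{sep}(X)|\le s$.*

**Proof:** Each ordered eigenvalue changes by a factor in $[1-s,1+s]$. Hence each $|\frac12\ln(\lambda_i/\lambda_j)|$ changes by at most $\operatorname{artanh}s$. The function $\tanh$ is increasing and subadditive on $[0,\infty)$. ∎

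## 3 Description of the Q Method

### 3.1 The Newton direction

An iterate is $(\boldsymbol\lambda,\boldsymbol\omega,\mathbf y,Q)$ with $\boldsymbol\lambda,\boldsymbol\omega>0$ and $Q$ orthogonal. It represents $X=Q\Lambda Q^\top$ and $Z=Q\Omega Q^\top$, which need not be feasible. For a skew-symmetric $S$ put

$$\Delta X=\operatorname{Diag}(\Delta\boldsymbol\lambda)+S\Lambda-\Lambda S,\qquad \Delta Z=\operatorname{Diag}(\Delta\boldsymbol\omega)+S\Omega-\Omega S,$$

$$\hat X=Q(\Lambda+\Delta X)Q^\top,\qquad\hat{\mathbf y}=\mathbf y+\Delta\mathbf y,\qquad\hat Z=Q(\Omega+\Delta Z)Q^\top.$$

The Newton system with target $\mu$, in the unknowns $(\Delta\boldsymbol\lambda,\Delta\boldsymbol\omega,\Delta\mathbf y,S)$, is

$$A_p\bullet\hat X=b_p,\qquad\sum_p\hat y_pA_p+\hat Z=C,\qquad\omega_i\Delta\lambda_i+\lambda_i\Delta\omega_i=\mu-\lambda_i\omega_i.\tag{3}$$

With step lengths $\alpha,\beta,\gamma\in[0,1]$ the next iterate is

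$$\boldsymbol\lambda+\alpha\Delta\boldsymbol\lambda,\qquad\boldsymbol\omega+\beta\Delta\boldsymbol\omega,\qquad\mathbf y+\beta\Delta\mathbf y,\qquad Q\exp(\gamma S)\ \text{ or }\ Q\operatorname{cay}(\gamma S).\tag{4}$$

All our results hold for both updates of $Q$.

Suppose the $\omega_i$ are distinct. Then $(\Delta\boldsymbol\omega,S)\mapsto\Delta Z$ is a bijection onto the symmetric matrices, and the last equation in (3) gives

$$\Delta X+W\odot\Delta Z=\mu\Omega^{-1}-\Lambda,\qquad W_{ii}=\frac{\lambda_i}{\omega_i},\quad W_{ij}=\frac{\lambda_i-\lambda_j}{\omega_j-\omega_i}.\tag{5}$$

Eliminating $\Delta X$ and $\Delta Z$ leaves a system for $\Delta\mathbf y$. Its matrix is the *Schur complement*

$$M_{pq}=B_p\bullet(W\odot B_q),\qquad B_p=Q^\top A_pQ.$$

We call an iterate *regular* if the $\omega_i$ are distinct and $M\succ0$. Then (3) has a unique solution, which can be found by Cholesky factorization. An iterate is regular whenever all entries of $W$ are defined and positive.

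### 3.2 The algorithm

**Algorithm 1**

Start from a spectral decomposition $X(\mu_0)=Q\Lambda Q^\top$ with distinct eigenvalues. Set $\omega_i=\mu_0/\lambda_i$, $\mathbf y=\mathbf y(\mu_0)$ and $\mu=\mu_0$.

**Do**

1. Set $\mu\leftarrow\big(1-\operatorname{sep}(\Lambda)/(200\sqrt n)\big)\mu$.
2. Solve (3).
3. Apply (4) with $\alpha=\beta=\gamma=1$.

**Until** $2n\mu\le\epsilon$. Return the triple $(\hat X,\hat{\mathbf y},\hat Z)$ of the last iteration.

No scaling or eigenvalue computation takes place inside the loop.

**Theorem 3.1** *Every iterate of Algorithm 1 is regular. If the algorithm stops, it returns an $\epsilon$-solution. The number of iterations is at most*

$$1+202\sqrt n\int_{\epsilon/(2n)}^{\mu_0}\frac{d\mu}{\mu\,\operatorname{sep}(X(\mu))}.\tag{6}$$

The proof is in Appendix A. The integral can be infinite, and the next section shows how to control it.

## 4 The Q Method After a Congruence

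### 4.1 Repulsion of eigenvalues

Let $N\ge n$, let $\Gamma$ be an $n\times N$ matrix of independent standard normal entries, and set

$$G=(\Gamma\Gamma^\top/N)^{1/2}.\tag{7}$$

The central path may become arbitrarily ill-conditioned, so it is essential that the following bound does not depend on $X$.

**Theorem 4.1** *For every fixed $X\succ0$,*

$$\mathbb E\,\frac1{\operatorname{sep}(GXG)}\le2n\sqrt N\,\ln\big(2n\sqrt N\big).$$

**Proof:** The matrix $GXG$ has the same eigenvalues as the Wishart matrix $Y=X^{1/2}G^2X^{1/2}$. The density of $Y$ is proportional to

$$(\det Y)^{(N-n-1)/2}\exp\big(-\tfrac N2X^{-1}\bullet Y\big).$$

In the coordinates $Y=P\Lambda P^\top$, Lebesgue measure is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\,d\boldsymbol\lambda\,dP$, where $dP$ is Haar measure. For both facts see [12, §3.2].

Put $\lambda_i=e^{2t_i}$ and $a_i=(P^\top X^{-1}P)_{ii}$. Given $P$, the vector $\mathbf t$ has a density on the chamber $t_1>\dots>t_n$ proportional to

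$$f(\mathbf t)=\prod_i\exp\big(Nt_i-\tfrac N2a_ie^{2t_i}\big)\prod_{i<j}\sinh(t_i-t_j).$$

Therefore

$$\partial_i\ln f=u_i+\sum_{j\ne i}c_{ij},\qquad u_i=N(1-a_i\lambda_i),\quad c_{ij}=\coth(t_i-t_j).$$

The numbers $a_i\lambda_i$ are the diagonal entries of the symmetric matrix $P^\top Y^{1/2}X^{-1}Y^{1/2}P$, which is similar to $G^2$. Hence

$$\mathbb E\|\mathbf u\|^2\le N^2\,\mathbb E\|I-G^2\|_F^2=Nn(n+1).\tag{8}$$

Next we bound $\mathbb E\|\mathbf u\|^2$ from below. For $x>0$ let $\psi(x)=1/(1+\ln\coth x)$. This function increases from $0$ to $1$ and satisfies

$$\psi'(x)\coth x=\psi(x)^2(\coth^2x-1).\tag{9}$$

Fix $0<\theta<1$ and define

$$\psi_\theta=\max(\psi-\theta,0),\qquad\psi_{ij}=\psi_\theta(|t_i-t_j|),\qquad\xi_i=\sum_{j\ne i}\psi_{ij}c_{ij}.$$

The vector field $\boldsymbol\xi$ is bounded and Lipschitz, because $\psi_\theta$ vanishes near zero. The function $f$ vanishes on the walls of the chamber. It is a polynomial in $\boldsymbol\lambda$ times $\prod_i\lambda_i^{(N-n+1)/2}e^{-Na_i\lambda_i/2}$, so $f$ and its gradient decay exponentially in $\|\mathbf t\|$. Thus the integral of $\operatorname{div}(f\boldsymbol\xi)$ over the chamber is zero. Combining this with $\|\mathbf u\|^2\ge-2\mathbf u^\top\boldsymbol\xi-\|\boldsymbol\xi\|^2$ gives

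$$\mathbb E\|\mathbf u\|^2\ge\mathbb E\sum_i\Big(2\partial_i\xi_i+2\xi_i\sum_{j\ne i}c_{ij}-\xi_i^2\Big).\tag{10}$$

We expand the sum and group its terms by the set of indices involved. A pair $i<j$ contributes, almost everywhere,

$$4\psi_\theta'(t_i-t_j)\,c_{ij}+4\psi_{ij}-2\psi_{ij}^2c_{ij}^2.$$

By (9) the first term is at least $4\psi_{ij}^2(c_{ij}^2-1)$. Since $\psi_{ij}\ge\psi_{ij}^2$, the pair contributes at least $2\psi_{ij}^2c_{ij}^2$.

Write $a\oplus b=a+b-ab$. On $[0,1]^2$ this is nonnegative and nondecreasing in each argument. A triple $i<j<l$ contributes

$$2\big[(\psi_{ij}\oplus\psi_{il})\,c_{ij}c_{il}+(\psi_{jl}\oplus\psi_{il})\,c_{jl}c_{il}-(\psi_{ij}\oplus\psi_{jl})\,c_{ij}c_{jl}\big].$$

Here the three $c$'s are positive and $\psi_{il}\ge\max(\psi_{ij},\psi_{jl})$. The addition formula for $\coth$ reads $c_{ij}c_{il}+c_{jl}c_{il}-c_{ij}c_{jl}=1$. So the triple contributes at least $2(\psi_{ij}\oplus\psi_{jl})\ge0$.

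Now let $\theta\downarrow0$. By (8), (10) and monotone convergence,

$$\mathbb E\sum_{i<j}\Big(\frac{c_{ij}}{1+\ln c_{ij}}\Big)^2\le\frac{Nn(n+1)}2\le\rho^2,\qquad\rho=n\sqrt N.$$

Put $\Theta=1/\operatorname{sep}(Y)=\max_{i<j}c_{ij}$. Then $\mathbb E[\Theta^2/(1+\ln\Theta)^2]\le\rho^2$. Since $(1+\ln x)^2\le4x/e$ for $x\ge1$, we first get $\mathbb E\Theta\le4\rho^2/e$. The function $(1+\ln x)^2$ is concave on $[1,\infty)$, so the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\Theta\le\rho\,\big(\mathbb E(1+\ln\Theta)^2\big)^{1/2}\le\rho\,(1+\ln\mathbb E\Theta)\le2\rho\ln(2\rho).\qquad∎$$

### 4.2 A random congruence near the identity

Given $0<\sigma\le\frac12$, take $N=\lceil9n/\sigma^2\rceil$. Draw $G$ from (7), and redraw until $\|G-I\|_2\le\sigma$. The resulting distribution depends only on $n$ and $\sigma$.

**Theorem 4.2** *For every pair (1) with a given central point, Algorithm 1 applied to the $G$-transform returns an $\epsilon$-solution with probability one, and all its iterates are regular. The expected number of iterations is at most*

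$$1+421\,n^{3/2}\sqrt N\,\ln(2n\sqrt N)\,L=O\Big(\frac{n^2}\sigma\,\log\frac n\sigma\;L\Big).$$

**Proof:** With probability at least $1-2e^{-s^2/2}$, all singular values of $\Gamma$ lie within $\sqrt n+s$ of $\sqrt N$ [8, Theorem II.13]. Taking $s=2\sqrt n$ shows that a draw is accepted with probability at least $1-2e^{-2n}>0.96$. Conditioning on acceptance therefore increases the bound of Theorem 4.1 by a factor of at most $1/0.96$.

In particular, $GX(\mu_0)G$ has distinct eigenvalues almost surely. The original central path $X(\mu)$ does not depend on $G$. We may thus apply Theorem 4.1 to each $X(\mu)$, and take expectations in (6) by Tonelli's theorem. ∎

### 4.3 A deterministic congruence

**Theorem 4.3** *Write $X(\mu_0)=F_0F_0^\top$ with $F_0$ square, choose $\kappa\ge(24n^3\mu_0/\epsilon)^{1/2}$, and let*

$$G=\Sigma F_0^{-1},\qquad\Sigma=\operatorname{Diag}(\kappa^{n-1},\dots,\kappa,1).$$

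*Algorithm 1 applied to the $G$-transform returns an $\epsilon$-solution in at most $1+404\sqrt n\,L$ iterations, and all its iterates are regular.*

**Proof:** Let $\epsilon/(2n)\le\mu\le\mu_0$ and $\bar X=F_0^{-1}X(\mu)F_0^{-\top}$. Applying (2) to the central points at $\mu$ and $\mu_0$ gives

$$\mu_0\operatorname{tr}\bar X+\mu\operatorname{tr}\bar X^{-1}=n(\mu+\mu_0)\le2n\mu_0.$$

Hence

$$\frac{\epsilon}{4n^2\mu_0}\,\Sigma^2\preceq GX(\mu)G^\top\preceq2n\,\Sigma^2.$$

Consecutive eigenvalues of $GX(\mu)G^\top$ therefore have ratio at least $\kappa^2\epsilon/(8n^3\mu_0)\ge3$. The separation is at least $\frac12$, and Theorem 3.1 applies. ∎

### Properties of the transformed method

1. **Conditioning of the Schur complement.** By (11) in Appendix A, at each iteration $1.01^{-3}M_\mu\preceq M\preceq0.99^{-3}M_\mu$, where $(M_\mu)_{pq}=\operatorname{tr}(A_pX(\mu)A_qX(\mu))/\mu$. The matrix $M_\mu$ is invariant under congruences. Thus even the congruence of Theorem 4.3 does not spoil the conditioning of $M$.

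2. **Nonsingularity at the optimum.** Suppose the optimum is strictly complementary and primal and dual nondegenerate. By [3], the linearization of the feasibility equations together with $XZ+ZX=0$ is then nonsingular there. Since $XZ+ZX=2Q\Lambda\Omega Q^\top$, a null vector of (3) at the optimum has $\Delta\mathbf y=0$ and $\Delta X=\Delta Z=0$. This forces $S=0$ if the nonzero eigenvalues of $X$, and those of $Z$, are simple. After the random congruence they are simple almost surely, because $G^2$ and $G^{-2}$ have densities. Under these assumptions the method therefore has both properties sought in [16], a symmetric Schur complement and a nonsingular Newton system at the optimum, together with a polynomial bound.

## 5 The Q Method Without a Congruence

We now consider general runs of (3) and (4). A run is *admissible* if all its iterates, including the last, are regular, and each target satisfies $0\le\mu\le\boldsymbol\lambda^\top\boldsymbol\omega/n$. Subject to this, targets and step lengths may be chosen in any way.

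### 5.1 Equal step lengths

Take $n=2$ and the problem

$$\min\ \operatorname{tr}X\quad\text{s.t.}\quad2X_{12}=0,\quad X\succeq0.$$

Its central path is $X=\mu I$, $y=0$, $Z=I$. For $0<\eta\le\frac12$ start from $Q=I$, $y=0$, $\boldsymbol\omega=(1-\eta;1+\eta)$ and $\lambda_i=1/\omega_i$. These points approach the central path as $\eta\to0$.

**Theorem 5.1** *In every admissible run from this start with $\alpha=\beta$ at each iteration, the $k$th iterate satisfies $\boldsymbol\lambda^\top\boldsymbol\omega\ge1/(8k)$ for all $k\ge1$.*

**Proof:** When $Q=I$ and $y=0$, the solution of (3) is

$$S=0,\qquad\Delta y=0,\qquad\Delta\omega_i=1-\omega_i,\qquad\Delta\lambda_i=(\mu-\lambda_i)/\omega_i.$$

So $Q$ and $y$ never change, and $\boldsymbol\omega=(1-\theta;1+\theta)$ with $\theta^+=(1-\alpha)\theta$. Regularity requires $\alpha<1$.

The Schur complement is the scalar $M=(\lambda_1-\lambda_2)/\theta$. With $\ell=\lambda_1+\lambda_2$ we have $\lambda_1\omega_1-\lambda_2\omega_2=\theta(M-\ell)$. Subtracting the two equations

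$$\lambda_i^+\omega_i^+=(1-\alpha)\lambda_i\omega_i+\alpha\mu+\alpha^2\Delta\lambda_i\Delta\omega_i$$

and dividing by $\theta^+$ yields

$$M^+-\ell^+=M-\ell-\frac\alpha{1-\alpha}(\ell-\ell^+).$$

Initially $M_0=\ell_0\ge2$. Since $M>0$ we have $\lambda_1\omega_2+\lambda_2\omega_1\ge\boldsymbol\lambda^\top\boldsymbol\omega\ge2\mu$, and therefore

$$\ell-\ell^+=\alpha\,\frac{\lambda_1\omega_2+\lambda_2\omega_1-2\mu}{\omega_1\omega_2}\ge0.$$

Since $\mu\ge0$ and $\omega_i\ge\frac12$, we also have $\ell-\ell^+\le2\alpha\ell\le2\alpha\ell_0$. Now $M_k>0$ implies

$$\ell_k>\sum_{j<k}\alpha_j(\ell_j-\ell_{j+1})\ge\frac1{2\ell_0}\sum_{j<k}(\ell_j-\ell_{j+1})^2\ge\frac{(\ell_0-\ell_k)^2}{2k\ell_0}.$$

If $\ell_k\le1$, the right side is at least $1/(4k)$. So $\ell_k\ge1/(4k)$ in all cases. Finally $\boldsymbol\lambda^\top\boldsymbol\omega\ge\ell_k/2$. ∎

The length of such a run is thus exponential in the number of digits required.

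### 5.2 Arbitrary step lengths

From an uncentered start, even independent step lengths may not help. The next example is in the spirit of Wächter and Biegler [15]. Take $n=4$, $C=\operatorname{Diag}(0,0,10,11)$ and the constraints

$$X_{11}=11,\qquad X_{22}=10,\qquad2X_{12}=0,\qquad2X_{34}=0.$$

Both problems are strictly feasible. For $0<\eta\le1/2000$ start from $Q=I$, $\mathbf y=0$, $\boldsymbol\lambda=(3;2;1+\eta;1)$ and $\boldsymbol\omega=(1;1+\eta;2;3)$.

**Theorem 5.2** *In every admissible run from this start, $X_{11}\le3.01$ at all iterates. In particular, no such run approaches feasibility.*

**Proof:** When $Q=I$, the solution of (3) has $S=0$ and

$$\Delta\boldsymbol\lambda=\Big(11-\lambda_1;\ 10-\lambda_2;\ \frac{\mu-10\lambda_3}{\omega_3};\ \frac{\mu-11\lambda_4}{\omega_4}\Big).$$

The vector $\Delta\boldsymbol\omega$ is obtained by the symmetry $\lambda_i\leftrightarrow\omega_{5-i}$. Also $M=\operatorname{Diag}(W_{11},W_{22},2W_{12},2W_{34})$.

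Let $\mathcal B$ be the box in which $\boldsymbol\lambda$ and $\boldsymbol\omega$ are entrywise within $0.01$ of $(3;2;1;1)$ and $(1;1;2;3)$. In $\mathcal B$ we have $\mu\le3$, $\|\Delta\boldsymbol\lambda\|_\infty\le9$ and

$$\Delta\lambda_3-\Delta\lambda_4\le3\Big(\frac1{1.99}-\frac1{3.01}\Big)-\frac{9.9}{2.01}+\frac{11.11}{2.99}<-\frac12.$$

Suppose iterates $0,\dots,k$ lie in $\mathcal B$. The next pair $(\omega_3,\omega_4)$ is a convex combination of the current pair and $(10,11)$, so $\omega_3<\omega_4$ still holds. Regularity then forces $\lambda_3>\lambda_4$ at iterate $k+1$. Hence $\sum_{j\le k}\alpha_j<2\eta$, and the new $\boldsymbol\lambda$ is within $19\eta<0.01$ of $(3;2;1;1)$. The same argument applies to $\beta$ and $\boldsymbol\omega$. By induction the run never leaves $\mathcal B$. ∎

The cone of $2\times2$ positive semidefinite matrices is a second order cone, and no rotation occurs in either example. Both therefore apply to the Newton system of [16] as well, the second when its two blocks share the step lengths $\alpha$ and $\beta$.

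## 6 Conclusions

Started from a central point, the Q method for SDP is polynomial in expectation after one random congruence near the identity. After one deterministic congruence it attains the usual $O(\sqrt n\,L)$ bound. Without such preparation, keeping the Schur complement positive definite can rule out linear convergence, or convergence altogether.

Some questions remain. We do not know whether a well-conditioned congruence can give $O(\sqrt n\,L)$ iterations. Our upper bounds do not cover the wide-neighborhood step rule of [16], and our lower bounds do not cover runs that accept an indefinite Schur complement.

## A Appendix: Convergence Analysis of the Q Method

### A.1 One Newton step

For an iterate and a value $\mu>0$ define

$$U=\Lambda^{-1/2}Q^\top X(\mu)Q\Lambda^{-1/2}-I,\qquad v_i=\frac{\lambda_i\omega_i}\mu-1,\qquad\delta(\mu)=\max\big(\|U\|_F,\|\mathbf v\|_\infty\big).$$

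This measure of proximity does not require the iterate to be feasible.

**Lemma A.1** *Let $g=\operatorname{sep}(\Lambda)>0$ and $\delta=\delta(\mu)\le g/100$. Then the iterate is regular. The triple $(\hat X,\hat{\mathbf y},\hat Z)$ given by (3) is strictly feasible, with $\hat X\bullet\hat Z\le2n\mu$. After a unit step we have $\boldsymbol\lambda^+,\boldsymbol\omega^+>0$ and*

$$\delta^+(\mu)\le6\delta^2/g,\qquad\operatorname{sep}(\Lambda^+)\ge0.98\,g.$$

**Proof:** Define a symmetric matrix $K$ by $K_{ii}=v_i$ and $K_{ij}=(v_j\lambda_i-v_i\lambda_j)/(\lambda_i-\lambda_j)$. Substituting $\omega_i=\mu(1+v_i)/\lambda_i$ shows that the $\omega_i$ are distinct and

$$W_{ij}=\frac{\lambda_i\lambda_j}{\mu(1+K_{ij})},\qquad|K_{ij}|\le\frac\delta g\le0.01\qquad\text{for all }i,j.\tag{11}$$

Thus the iterate is regular.

We first estimate the direction. Let $D=\Lambda^{-1/2}\Delta X\Lambda^{-1/2}$. By (5) and (11),

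$$\Lambda^{-1/2}Q^\top\hat XQ\Lambda^{-1/2}=I+D,\qquad\mu^{-1}\Lambda^{1/2}Q^\top\hat ZQ\Lambda^{1/2}=I-D-K\odot D.\tag{12}$$

The same two scalings send $X(\mu)$ to $I+U$, and $Z(\mu)$ to $(I+U)^{-1}=I-U+U^2(I+U)^{-1}$. Hence (2) becomes

$$(D-U)\bullet\big(D-U+K\odot D+U^2(I+U)^{-1}\big)=0.$$

It follows that $\|D-U\|_F\le(\delta/g)\|D\|_F+\delta^2/(1-\delta)$. Using $g<1$ and $\delta\le g/100$ we obtain

$$\|D\|_F\le1.03\,\delta,\qquad\|D-U\|_F\le2.1\,\delta^2/g.\tag{13}$$

Both matrices in (12) are therefore within $0.011$ of $I$ in spectral norm. This proves the claims about $\hat X$ and $\hat Z$, and their diagonals show that $\boldsymbol\lambda^+,\boldsymbol\omega^+>0$. Since $\lambda_i^+=\lambda_i(1+D_{ii})$, Lemma 2.1 gives the bound on $\operatorname{sep}(\Lambda^+)$.

Next we estimate the error caused by the nonlinear update of $Q$. Split $D=D_0+D_1$ into its diagonal and off-diagonal parts, and let $T=\Lambda^{-1/2}S\Lambda^{1/2}$. For $i\ne j$ we have $T_{ij}=D_{ij}\lambda_j/(\lambda_j-\lambda_i)$. Thus

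$$T+T^\top=D_1,\qquad\tau:=\|T\|_F\le1.03\,\delta/g.$$

Let $R$ be $\exp(T)$ or $\operatorname{cay}(T)$, according to the update used, so that $Q^+=Q\Lambda^{1/2}R\Lambda^{-1/2}$. In the two cases, respectively,

$$RR^\top-I=\int_0^1e^{sT}D_1e^{sT^\top}ds,\qquad RR^\top-I=(I-\tfrac12T)^{-1}D_1(I-\tfrac12T)^{-\top}.\tag{14}$$

If $J$ is any of the matrices $R$, $e^{sT}$ with $0\le s\le1$, or $(I-\frac12T)^{-1}$, then $\|J-I\|_2\le\tau/(1-\tau)$. So for every $H$,

$$\|JHJ^\top-H\|_F\le\big((1-\tau)^{-2}-1\big)\|H\|_F\le2.11\,\frac\delta g\,\|H\|_F.$$

Apply this to (14) and to $RD_0R^\top$, and use $\|D_0\|_F+\|D_1\|_F\le\sqrt2\,\|D\|_F$. For $F=R(I+D_0)^{1/2}$ we get

$$FF^\top=I+D+E,\qquad\|E\|_F\le3.1\,\delta^2/g.\tag{15}$$

Since $Q^+(\Lambda^+)^{1/2}=Q\Lambda^{1/2}F$, we have

$$U^+=F^{-1}(I+U)F^{-\top}-I=F^{-1}(U-D-E)F^{-\top}.$$

By (13) and (15), $\|F^{-1}\|_2^2\le1/0.98$, and so $\|U^+\|_F\le6\delta^2/g$. Finally,

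$$v_i^+=\Delta\lambda_i\Delta\omega_i/\mu=-D_{ii}\big(v_i+(1+v_i)D_{ii}\big),$$

which gives $|v_i^+|\le3\delta^2$. ∎

In particular $\delta^+/g^+\le7(\delta/g)^2$. If the iteration is continued with $\mu$ fixed, the matrices $X$ and $Z$ themselves converge quadratically to the central point.

### A.2 Following the path

**Lemma A.2** *If $\delta(\mu)\le1/400$ and $0\le h\sqrt n\le1/200$, then for the same iterate*

$$\delta\big((1-h)\mu\big)\le\delta(\mu)+1.05\,h\sqrt n.$$

**Proof:** Let $H=X(\mu)^{-1/2}X((1-h)\mu)X(\mu)^{-1/2}-I$, with eigenvalues $\eta_i>-1$. Equation (2) for the two central points reads

$$(1-h)\sum_i\frac{\eta_i^2}{1+\eta_i}=-h\sum_i\eta_i.$$

Thus $(1-h)\|H\|_F^2/(1+\|H\|_F)\le h\sqrt n\,\|H\|_F$, and so $\|H\|_F\le h\sqrt n/0.99$.

The matrix $U$ changes by $JHJ^\top$, where $J=\Lambda^{-1/2}Q^\top X(\mu)^{1/2}$ satisfies $\|J\|_2^2=\|I+U\|_2\le1+\delta(\mu)$. Each $v_i$ changes by $(1+v_i)h/(1-h)$. Both changes are at most $1.05\,h\sqrt n$ in the relevant norm. ∎

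**Proof of Theorem 3.1:** Let $\delta_k(\cdot)$ and $g_k$ be the proximity and the separation of the $k$th iterate. Put $h_k=g_k/(200\sqrt n)$, so that $\mu_{k+1}=(1-h_k)\mu_k$. We claim that $g_k>0$ and $\delta_k(\mu_k)\le g_k/400$ for all $k$.

This holds for $k=0$, where $\delta_0(\mu_0)=0$. If it holds for $k$, then Lemma A.2 gives

$$\delta_k(\mu)\le\frac{g_k}{400}+\frac{1.05\,g_k}{200}\le\frac{g_k}{100}\qquad\text{for all }\mu\in[\mu_{k+1},\mu_k].\tag{16}$$

Lemma A.1 with target $\mu_{k+1}$ now gives $g_{k+1}\ge0.98g_k$ and

$$\delta_{k+1}(\mu_{k+1})\le6\cdot10^{-4}g_k\le g_{k+1}/400.$$

This proves the claim. By Lemma A.1 every iterate is regular, and the returned triple is an $\epsilon$-solution.

By (16) and Lemma 2.1, $\operatorname{sep}(X(\mu))\le1.01g_k$ on $[\mu_{k+1},\mu_k]$. Therefore

$$\int_{\mu_{k+1}}^{\mu_k}\frac{d\mu}{\mu\operatorname{sep}(X(\mu))}\ge\frac{h_k}{1.01\,g_k}=\frac1{202\sqrt n}.$$

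For every iteration that does not stop the algorithm, the interval $[\mu_{k+1},\mu_k]$ lies in $[\epsilon/(2n),\mu_0]$. These intervals have disjoint interiors, and (6) follows. ∎

## References

[1] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 19, 2017.

[2] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. A new primal-dual interior point method for semidefinite programming. In *Proc. Fifth SIAM Conference on Applied Linear Algebra*, 1994.

[3] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8:746–768, 1998.

[4] F. Alizadeh and Y. Xia. The Q method for symmetric cone programming. *J. Optim. Theory Appl.*, 149, 2011.

[5] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.*, 23, 2023.

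[6] P. Bürgisser and F. Cucker. On a problem posed by Steve Smale. *Ann. of Math.*, 174, 2011.

[7] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376, 2026.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.

[9] E. de Klerk, C. Roos and T. Terlaky. Initialization in semidefinite programming via a self-dual skew-symmetric embedding. *Oper. Res. Lett.*, 20, 1997.

[10] M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof, A. Laptev and J. Tidblom. Many-particle Hardy inequalities. *J. London Math. Soc.*, 77, 2008.

[11] R. D. C. Monteiro. Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. *SIAM J. Optim.*, 8, 1998.

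[12] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[13] F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047, 2020.

[14] M. Shub. Complexity of Bezout's theorem VI: geodesics in the condition (number) metric. *Found. Comput. Math.*, 9, 2009.

[15] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88, 2000.

[16] Y. Xia and F. Alizadeh. The Q method for second-order cone programming. Manuscript, July 25, 2005.
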